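\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\NN{\mathbb{N}}
\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\BB{\mathbb{B}}
\def\EE{\mathcal{E}}

\begin{document}

\title{The Exact Order of Approximation by Deep\\ ${\rm ReLU}^k$ Networks of a Given Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how well ReLU$^k$ networks with exactly $L$ hidden layers approximate smooth functions, for every $k\ge1$. For $d\ge2$, $L\ge4$, $r>0$ and $1\le p\le\infty$, the worst-case $L^p$ error on the unit ball of the Sobolev space $W^{r,p}$ is of exact order
$$(n^2\log n)^{-r/d}+n^{-L(k^L+1)}$$
for networks of width $n$, and of exact order
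$$(N\log N)^{-r/d}+N^{-\lceil L/2\rceil(k^L+1)}$$
for networks with $N$ nonzero parameters. Both are cases of one formula that covers every level of sparsity. In every dimension and at every depth, we also prove that an infinitely differentiable function is either a polynomial of degree at most $k^L$ or has an error of exactly the order of the second term. These results identify the depth needed for the optimal Sobolev rate, also for ordinary ReLU networks, and the largest variation-space index to which a given depth adapts. The main tool is a B-spline identity by which a single hidden layer multiplies both the degree of a spline and its number of knots.
\end{abstract}

\section{Introduction}
Deep neural networks owe much of their success to the composition of many layers, and a basic task of approximation theory is to say what each layer contributes. This paper answers that question for smooth targets and the activation functions ReLU$^k(t)=\max\{0,t\}^k$. The case $k=1$ is the standard one in machine learning, while higher powers are common in the numerical solution of differential equations.

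The optimal rates are well understood if depth is measured only up to a constant factor. Building on \cite{yarotsky2017,yarotsky2018}, the works \cite{lu2021,shen2022,siegel2023,yang2025} showed that ReLU networks of width $\mathcal O(n)$ and depth $\mathcal O(L)$ approximate functions of smoothness $r$ in $d$ variables with error about $(nL)^{-2r/d}$. For H\"older classes, the bound $(n^2L^2\log n)^{-r/d}$ was proved in \cite{shen2022} for $r\le1$, and recently by Nagler \cite{nagler2026} for all $r$. Rates with logarithmic losses for ReLU$^k$ and other activations are given in \cite{yanghe2025}. The corresponding lower bounds come from the VC dimension \cite{bartlett1998,bartlett2019,achour2022}. In these constructions the factor hidden in the depth depends on $r$ and $d$, so they do not determine the power of a network with, say, five hidden layers.

At a prescribed depth there is a second obstruction: along a line, a network has only a limited number of polynomial pieces \cite{telgarsky2016}. For ReLU networks of width $n$, this gives the lower bound $n^{-2L}$ for every smooth non-affine function \cite{yarotsky2017,safran2017,petersen2018}. Piece counts for ReLU$^k$, in terms of neurons and of nonzero weights, appear in \cite{gribonval2022}. The sawtooth construction matches the ReLU lower bound for $x^2$ \cite{yarotsky2017,lu2021,helixu2022}. Other functions are usually assembled from a chain of approximate products, among which the layers have to be divided. Since $L$ stands in the exponent, this loses a power of $n$. For example, Petersen and Voigtlaender \cite{petersen2018} proved that the rate $N^{-r/d}$ with $N$ weights requires depth of order $r/d$, and attained it with depth of order $(1+r/d)\log(2+r)$.

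For $k\ge2$, depth also increases the polynomial degree \cite{li2020}. He, Mao and Xu \cite{hemaoxu2023} represented all polynomials of degree at most $k^L$ with $L$ hidden layers and deduced suboptimal rates for Sobolev spaces. They also showed that depth $L$ adapts to the variation spaces generated by ReLU$^K$ for $K=k,k^2,\dots,k^L$. Their results lead to the question of how much smoothness $L$ layers can exploit, and at what rate.

We prove that the gain in degree and the gain in the number of pieces can be had in full at the same time. Consider networks with $L$ hidden layers, width at most $n$ and at most $N$ nonzero parameters, where $n\le N\le n^2$, and put
\begin{equation}\label{eq:Pi}
D=k^L,\qquad \Pi=n^{\lceil L/2\rceil}(N/n)^{\lfloor L/2\rfloor}.
\end{equation}
Theorem \ref{thm:smooth} states that every $C^\infty$ function, other than a polynomial of degree at most $D$, has approximation error of exact order $\Pi^{-(D+1)}$. Our main result, Theorem \ref{thm:sobolev}, states that for $d\ge2$ and $L\ge4$ the worst-case $L^p$ error on the unit ball of $W^{r,p}$ is of exact order
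\begin{equation}\label{eq:main}
(N\log N)^{-r/d}+\Pi^{-(D+1)} .
\end{equation}
There is no logarithmic gap, even at the critical smoothness. To our knowledge, neither statement was known for $k=1$. The lower bounds follow the established arguments cited above. The new part is the construction, which shows that these two obstructions are the only ones.

The remainder of this section fixes notation. Section \ref{sec:splines} constructs the splines and treats $C^\infty$ functions. Section \ref{sec:sobolev} proves \eqref{eq:main}, Section \ref{sec:variation} applies it to variation spaces, and Section \ref{sec:conclusions} lists the cases left open.

\begin{definition}[ReLU$^k$ networks]
Let $d,k,L\in\NN^+$ and $\sigma_k(t)=\max\{0,t\}^k$, applied to vectors componentwise. A network of depth $L$ and widths $n_1,\dots,n_L$ computes $x\mapsto c\cdot h_L(x)$, where
$$h_0(x)=x\in\RR^d,\qquad h_\ell(x)=\sigma_k(A_\ell h_{\ell-1}(x)+b_\ell)\in\RR^{n_\ell},\quad \ell=1,\dots,L.$$
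The class $\Sigma^k_L(n,N)$ consists of these functions with all $n_\ell\le n$ and with at most $N$ nonzero entries in $A_1,b_1,\dots,A_L,b_L,c$ together. With $\BB^d$ the closed unit ball, we write
$$\EE_{n,N}(f)_p=\inf_{g\in\Sigma^k_L(n,N)}\|f-g\|_{L^p(\BB^d)}.$$
\end{definition}

The sizes of the parameters are not restricted. Since $\sigma_k$ is positively homogeneous, bounding the $A_\ell$ and $b_\ell$ while leaving $c$ free, as in \cite{hemaoxu2023}, gives the same class. We always assume $2\le n\le N\le n^2$, so that
\begin{equation}\label{eq:Pibounds}
N^{L/2}\le\Pi\le N^{(L+1)/2}.
\end{equation}
The case $N=n^2$ describes fully connected networks, up to a constant factor in the width. The case $n=N$ describes all networks with $N$ nonzero parameters, because a neuron without a nonzero outgoing weight can be deleted.

Constants $C$ and those implied by $\lesssim$, $\asymp$ and $\mathcal O$ may depend on $k,L,d,r,p$. Any other dependence is indicated.

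\section{Representing Splines}\label{sec:splines}
We use three elementary facts throughout.
\begin{itemize}
\item[(F1)] Every coefficient of a polynomial of degree at most $k$ in $\lambda$ is a fixed linear combination of its values at any $k+1$ distinct points.
\item[(F2)] A layer can pass on a real number with $2(k+1)$ neurons. This follows by applying (F1) to $(t+\lambda)^k=\sigma_k(t+\lambda)+(-1)^k\sigma_k(-t-\lambda)$, as in \cite{hemaoxu2023}.
\item[(F3)] Let $u:\RR\to\RR$ have $J$ breakpoints and be piecewise constant, or continuous and piecewise linear. Convolve it $k$ times, or $k-1$ times respectively, with the uniform density on $[-\eta/k,\eta/k]$. The result $u_\eta$ equals $u$ at distance more than $\eta$ from the breakpoints. It is a combination of $\mathcal O(J+1)$ neurons, because each jump or kink turns into a finite difference of $\sigma_k$.
\end{itemize}

The cardinal B-spline of degree $m$,
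$$B_m(y)=\frac1{m!}\sum_{\nu=0}^{m+1}(-1)^\nu\binom{m+1}{\nu}\sigma_m(y-\nu),$$
is nonnegative and vanishes outside $(0,m+1)$. Marsden's identity \cite{marsden1970} says that
\begin{equation}\label{eq:marsden}
(y-t)^m=\sum_{e\in\ZZ}\psi_e(t)B_m(y-e),\qquad \psi_e(t)=\prod_{i=1}^m(e+i-t).
\end{equation}
The next lemma obtains a B-spline of degree $km$ on an arbitrarily fine grid from splines of degree $m$ on the integer grid. It is essential that the identity is exact on the whole line and that the inner functions have compact support.

\begin{lemma}\label{lem:bspline}
Let $m,q\in\NN^+$, $j\in\{0,\dots,q-1\}$ and $E=km+2m+2$. On $\RR$, the function $B_{km}(qy-j)$ is a linear combination of $(k+1)(km+2)$ functions $\sigma_k(g(y))$ with
$$g\in\operatorname{span}\{B_m(\cdot-e):\ e\in\ZZ,\ |e|\le E\}.$$
\end{lemma}

\begin{proof}
For $t\in[0,km+2]$ put
$$U_t(y)=\sum_{|e|\le E}\psi_e(t)B_m(y-e),\qquad
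O_t=\begin{cases}U_t,&m\text{ odd},\\ -\frac1m\partial_tU_t,&m\text{ even},\end{cases}$$
and let $g_{t,\lambda}=O_t+\lambda U_t$ for $|\lambda|<(2E)^{-m}$. We claim that
\begin{equation}\label{eq:sign}
g_{t,\lambda}(y)\ge0\ \text{ for }y\ge t,\qquad g_{t,\lambda}(y)\le0\ \text{ for }y\le t.
\end{equation}

On the interval $I=[-E+m+1,E]$ no nonzero term of \eqref{eq:marsden} has been dropped, so $U_t(y)=(y-t)^m$. There $g_{t,\lambda}(y)$ equals $(1+\lambda)(y-t)^m$ for odd $m$ and $(y-t)^{m-1}(1+\lambda(y-t))$ for even $m$. Since $|y-t|\le2E$, this gives \eqref{eq:sign} on $I$.

To the right of $I$, only indices $e\ge E-m$ contribute, and all factors $e+i-t$ are at least $1$. To the left of $I$, only indices $e\le-E+m$ contribute, and all factors are at most $-1$. The coefficient of $B_m(\cdot-e)$ in $O_t$ is an average of products of an odd number of these factors. It is therefore at least $1$ on the right and at most $-1$ on the left. As $|\lambda\psi_e(t)|<1$, the claim follows.

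By \eqref{eq:sign}, $\sigma_k(g_{t,\lambda}(y))=\mathbf 1_{y>t}\,(O_t(y)+\lambda U_t(y))^k$. Taking the coefficient of $\lambda^k$ and using (F1), we see that $\mathbf 1_{y>t}U_t(y)^k$ is a combination of $k+1$ functions of the required form. Now let $t_\nu=(j+\nu)/q\in[0,km+1]$ and consider
$$\sum_{\nu=0}^{km+1}(-1)^\nu\binom{km+1}{\nu}\mathbf 1_{y>t_\nu}U_{t_\nu}(y)^k .$$
On $I$ this equals $(km)!\,q^{-km}B_{km}(qy-j)$. To the left of $I$ every term is zero. To the right of $I$ it is a difference of order $km+1$ of the function $t\mapsto U_t(y)^k$, which is a polynomial of degree at most $km$, so it is zero again. Since $B_{km}(qy-j)$ also vanishes outside $I$, the proof is complete.
\end{proof}

Applying Lemma \ref{lem:bspline} to each B-spline separately would cost neurons for every knot. For trigonometric coefficient sequences, the same neurons can serve all coarse cells at once. Call a map of the form $w\mapsto A'\sigma_k(Aw)$ a \emph{block}, and call the number of rows of $A$ its \emph{size}. A block has no bias, so it is positively homogeneous of degree $k$.

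\begin{lemma}\label{lem:cosine}
Let $q_1,\dots,q_L\in\NN^+$ and $\vartheta\in\RR$. There are a continuous $1$-periodic vector-valued function $v_1$, blocks $G_2,\dots,G_L$ of sizes $\mathcal O(q_2),\dots,\mathcal O(q_L)$, and a vector $\xi$ with the following properties.
\begin{itemize}
\item[(a)] On any interval of length $T\ge1$, all components of $v_1$ are linear combinations of $\mathcal O(Tq_1)$ neurons.
\item[(b)] The function $\varphi(y)=\xi\cdot(G_L\circ\dots\circ G_2)(v_1(y))$ satisfies
$$\sup_{y\in\RR}|\varphi(y)-\cos(2\pi y+\vartheta)|\lesssim(q_1\cdots q_L)^{-(D+1)}.$$
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mu=12D$. For $Q\in\NN^+$ let $\mathcal A_Q$ be the space of real sequences
$$a_i=\kappa_i+\kappa_i'\cos(2\pi i/Q)+\kappa_i''\sin(2\pi i/Q),\qquad i\in\ZZ,$$
where $\kappa,\kappa',\kappa''$ are $\mu$-periodic. This space has dimension at most $3\mu$ and contains the constants. It is invariant under shifts and under multiplication by $\mu$-periodic sequences. Moreover,
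\begin{equation}\label{eq:decimate}
a\in\mathcal A_{qQ}\quad\Longrightarrow\quad(a_{qi+j})_{i\in\ZZ}\in\mathcal A_Q\quad\text{for all }j\in\ZZ.
\end{equation}
Put $Q_\ell=\mu q_1\cdots q_\ell$ and
$$V_\ell=\Big\{y\mapsto\sum_{i\in\ZZ}a_iB_{k^\ell}(Q_\ell y-i):\ a\in\mathcal A_{Q_\ell}\Big\}.$$
These functions are continuous, and they are $1$-periodic because $\mu$ divides $Q_\ell$. Let the components of $v_\ell$ be a basis of $V_\ell$. Statement (a) follows from the definition of $B_k$.

We next find a block of size $\mathcal O(q_\ell)$ with $v_\ell=G_\ell(v_{\ell-1})$. Write $m=k^{\ell-1}$, $q=q_\ell$ and $z=Q_{\ell-1}y$. An element of $V_\ell$ has the form
$$\sum_{j=0}^{q-1}\ \sum_{\rho=0}^{\mu-1}\ \sum_{i\equiv\rho\ (\mathrm{mod}\ \mu)}a_{qi+j}\,B_{km}\big(q(z-i)-j\big).$$
By Lemma \ref{lem:bspline} and \eqref{eq:decimate}, it is a combination of $\mathcal O(q)$ sums
\begin{equation}\label{eq:modsum}
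\sum_{i\equiv\rho}a_i'\,\sigma_k(g(z-i)),\qquad a'\in\mathcal A_{Q_{\ell-1}},
\end{equation}
with $g$ as in that lemma. The support of $g$ lies in an interval of length $2E+m+1\le7D+5\le\mu$, so at each $z$ at most one term is nonzero. Hence, whenever $|\lambda|\,\|a'\|_\infty<1$,
$$\sigma_k\Big(\sum_{i\equiv\rho}(1+\lambda a_i')g(z-i)\Big)=\sum_{i\equiv\rho}(1+\lambda a_i')^k\sigma_k(g(z-i)).$$
The coefficient of $\lambda$ on the right is $k$ times \eqref{eq:modsum}. By the invariance properties of $\mathcal A_{Q_{\ell-1}}$, the argument of $\sigma_k$ on the left lies in $V_{\ell-1}$, so it is a linear function of $v_{\ell-1}(y)$. Now (F1) gives $G_\ell$.

It remains to find $\varphi\in V_L$. With $Q=Q_L$ and $\mathrm i=\sqrt{-1}$, Poisson summation gives
$$\sum_{j\in\ZZ}e^{2\pi\mathrm ij/Q}B_D(Qy-j)=\sum_{\nu\in\ZZ}\widehat B_D(\nu+1/Q)\,e^{2\pi\mathrm i(1+\nu Q)y},\qquad|\widehat B_D(\zeta)|=\Big|\frac{\sin\pi\zeta}{\pi\zeta}\Big|^{D+1}.$$
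Multiply by $e^{\mathrm i\vartheta}/\widehat B_D(1/Q)$ and take real parts. The result lies in $V_L$ and differs from $\cos(2\pi y+\vartheta)$ by at most $\sum_{\nu\ne0}|1+\nu Q|^{-(D+1)}\lesssim Q^{-(D+1)}$.
\end{proof}

Our networks will be sums of subnetworks. The following lemma divides the available width and parameters among them.

\begin{lemma}\label{lem:budget}
For $1\le Y\le\sqrt N$, put $w_\ell(Y)=\max\{N/n,Y\}$ for even $\ell$ and $w_\ell(Y)=\min\{n,N/Y\}$ for odd $\ell$. Then $Y\le w_\ell(Y)\le n$ and
$$\prod_{\ell=1}^Lw_\ell(Y)\ge\min\big\{\Pi,\ N^{(L+1)/2}/Y\big\}\ge\Pi/Y.$$
If finitely many networks of depth $L$, indexed by $\iota$, have widths at most $\theta_\iota w_\ell(Y_\iota)$ with $\sum_\iota\theta_\iota\le1/(d+2L)$, then their sum belongs to $\Sigma_L^k(n,N)$.
\end{lemma}

\begin{proof}
The inequalities follow from $N/n\le\sqrt N\le n$, from $w_\ell w_{\ell+1}=N$, and from \eqref{eq:Pibounds}. Network $\iota$ has width at most $\theta_\iota n$ and at most $(d+2L)\theta_\iota N$ parameters. Place the networks side by side.
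\end{proof}

\begin{lemma}\label{lem:smoothupper}
Let $d,k,L\in\NN^+$. There is $A=A(d,k,L)$ such that every $f\in C^\infty(\RR^d)$ supported in $(-2,2)^d$ satisfies
$$\inf_{g\in\Sigma_L^k(n,N)}\|f-g\|_{L^\infty([-1,1]^d)}\lesssim\|f\|_{C^A}\,\Pi^{-(D+1)}.$$
\end{lemma}

\begin{proof}
Write $\langle\omega\rangle=1+|\omega|$. On $[-2,2]^d$ we have the Fourier expansion
$$f(x)=\sum_{\omega\in\ZZ^d}c_\omega\cos(2\pi\,\omega\cdot x/4+\vartheta_\omega),\qquad|c_\omega|\le C_A\|f\|_{C^A}\langle\omega\rangle^{-A}.$$
Lemma \ref{lem:cosine} with $y=\omega\cdot x/4$ approximates each cosine on $[-1,1]^d$ by a network of widths at most $C_0\langle\omega\rangle q_\ell$, where $C_0\ge1$. Choose $\theta_\omega$ proportional to $\langle\omega\rangle^{-d-1}$ with sum $1/(d+2L)$, and let $Y_\omega=C_0\langle\omega\rangle/\theta_\omega$.

If $Y_\omega\le\sqrt N$, take $q_\ell=\lfloor w_\ell(Y_\omega)/Y_\omega\rfloor$. The widths are then at most $\theta_\omega w_\ell(Y_\omega)$, and by Lemma \ref{lem:budget} this term has error
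$$\lesssim|c_\omega|\big(Y_\omega^{L+1}/\Pi\big)^{D+1}.$$
If $Y_\omega>\sqrt N$, omit the term. The same bound holds, since $Y_\omega^{L+1}\ge\Pi$ by \eqref{eq:Pibounds}. As $Y_\omega\asymp\langle\omega\rangle^{d+2}$, the bounds are summable for large $A$. The sum of the networks lies in $\Sigma_L^k(n,N)$ by Lemma \ref{lem:budget}.
\end{proof}

This leads to our first theorem. It shows that the polynomials represented in \cite{hemaoxu2023} are the only smooth functions on which depth $L$ does better than the order $\Pi^{-(D+1)}$.

\begin{theorem}\label{thm:smooth}
Let $d,k,L\in\NN^+$, $1\le p\le\infty$ and $f\in C^\infty(\BB^d)$. If $f$ is a polynomial of degree at most $k^L$, then $\EE_{n,N}(f)_p=0$ for all large $n$. Otherwise
$$\EE_{n,N}(f)_p\asymp\Pi^{-(k^L+1)}\qquad\text{for all }2\le n\le N\le n^2,$$
with constants depending also on $f$.
\end{theorem}

\begin{proof}
The first statement is \cite[Theorem 1]{hemaoxu2023}: the $L$-fold composition of $\sigma_k$ is $\sigma_D$, and $D$-th powers of affine functions span the polynomials of degree at most $D$. The upper bound is Lemma \ref{lem:smoothupper} applied to a smooth extension of $f$.

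For the lower bound we count pieces, as in \cite{telgarsky2016,petersen2018,gribonval2022}. Restrict $g\in\Sigma_L^k(n,N)$ to a line. Each neuron $u$ becomes a piecewise polynomial of degree at most $D$. Its number of pieces $b(u)$ satisfies
$$b(u)\le(D+1)\Big(1+\sum_{u'\to u}b(u')\Big),$$
where the sum runs over the neurons of the preceding hidden layer that are joined to $u$ by a nonzero weight. Hence $g$ has at most $1+(D+1)^LP$ pieces, where $P$ is the number of directed paths of neurons ending in layer $L$. A path with $t\le L$ vertices is determined by every second edge and, for odd $t$, one further vertex. There are at most $N^{\lfloor t/2\rfloor}n^{t\bmod2}\le\Pi$ such paths. Thus $g$ has $\mathcal O(\Pi)$ pieces on every line.

Since $f$ is not a polynomial of degree at most $D$, there are a direction $e$ and a cylinder in $\BB^d$ with axis $e$ on which $|\partial_e^{D+1}f|\ge c_f>0$. Consider a segment of length $h$ in the cylinder, parallel to $e$, on which $g$ is a polynomial. The difference of $f-g$ of order $D+1$ with step $h/(D+2)$ has modulus at least $c_f(h/(D+2))^{D+1}$. Integrating over the starting point shows that the $L^1$ norm of $f-g$ on the segment is $\gtrsim c_fh^{D+2}$. By convexity, the sum over the $\mathcal O(\Pi)$ pieces of one line is $\gtrsim\Pi^{-(D+1)}$. Integration over the lines and H\"older's inequality finish the proof.
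\end{proof}

\begin{remark}
For fully connected networks the order is $n^{-L(k^L+1)}$, so each additional layer improves the order for every smooth non-polynomial function. For ReLU networks measured by nonzero parameters the order is $N^{-2\lceil L/2\rceil}$, and only every second layer improves it.
\end{remark}

\section{Exact Rates for Functions from Sobolev Spaces}\label{sec:sobolev}
A function of finite smoothness has many significant coefficients. They must be stored in the same layers that refine the splines, since giving up a layer would change the exponent in Theorem \ref{thm:smooth}. Throughout this section $d\ge2$.

\begin{definition}[Sobolev spaces]
Let $\Omega\subset\RR^d$ be a ball, a cube or $\RR^d$. For $r\in\NN^+$, the seminorm $|f|_{W^{r,p}(\Omega)}$ is the sum of the $L^p(\Omega)$ norms of the derivatives of order $r$. For $r=m+\gamma$ with $m\in\{0,1,\dots\}$ and $0<\gamma<1$, it is
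$$\sum_{|\alpha|=m}\Big\|\frac{\partial^\alpha f(x)-\partial^\alpha f(y)}{|x-y|^{\gamma+d/p}}\Big\|_{L^p(\Omega\times\Omega)}.$$
The norm $\|f\|_{W^{r,p}(\Omega)}$ is this seminorm plus the $L^p$ norms of all derivatives of order less than $r$.
\end{definition}

We first set up grids. Fix $R\in\NN^+$ and a shift $s\in\{0,1/2\}^d$. For $x\in\BB^d$ write
$$z=Rx-s=c+u,\qquad c\in\{-R-1,\dots,R\}^d,\quad u\in[0,1)^d,$$
and call $c$ the cell of $x$. For a family $T=(T_c)$ put $\|T\|_{R,p}=R^{-d/p}\|T\|_{\ell^p}$. Let $Z_\eta$ be the set of $x$ for which some coordinate $z_l$ is within distance $\eta$ of an integer.

Let $H=\lceil\sqrt{2R+2}\,\rceil$ and write $c_l+R+1=a_lH+b_l$ with $0\le a_l,b_l<H$. The two integers
$$a=\sum_{l=1}^da_lH^{l-1},\qquad b=\sum_{l=1}^db_lH^{l-1}$$
determine $c$ and lie in $\{0,\dots,M-1\}$, where $M=H^d\lesssim R^{d/2}$. Each is a sum of univariate step functions with $\mathcal O(R)$ jumps. By (F3), one layer of $\mathcal O(R)$ neurons yields functions $a_\eta(x),b_\eta(x)\in[0,M]$ that equal $a,b$ outside $Z_\eta$.

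Finally, fix a smooth function $\chi$ supported in $[1/8,7/8]^d$ such that
\begin{equation}\label{eq:pou}
\sum_{s\in\{0,1/2\}^d}\ \sum_{c\in\ZZ^d}\chi(\cdot-s-c)=1.
\end{equation}

It is known that two layers of width $\mathcal O(M)$ can store $M^2$ numbers \cite{shen2019,daubechies2022}. The next lemma lets these layers carry out another computation at the same time.

\begin{lemma}\label{lem:table}
Let $G,G'$ be composable blocks of sizes $\nu,\nu'$, let $\mathcal W$ be a bounded set of inputs of $G$, and let $t_{ab}\ge0$ for $a,b\in\{0,\dots,M-1\}$. Two hidden layers of widths $\mathcal O(M\nu)$ and $\mathcal O(M\nu')$, followed by a linear map, compute
$$(w,a,b)\mapsto t_{ab}^k\,G'(G(w))\qquad\text{on }\mathcal W\times\{0,\dots,M-1\}^2.$$
\end{lemma}

\begin{proof}
Let $\Gamma>0$ and $\beta(t)=k!\,\Gamma^kB_k(t/\Gamma)$. This function uses $k+2$ neurons, equals $\sigma_k(t)$ for $t\le\Gamma$, and vanishes for $t\ge(k+1)\Gamma$. Thus, for integers $a,i$ and $|g|\le\Gamma$,
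\begin{equation}\label{eq:gate}
\beta\big(g+(k+2)\Gamma(a-i)\big)=\mathbf 1_{a=i}\,\sigma_k(g).
\end{equation}
Take $\Gamma$ larger than all the pre-activations that occur below.

In the first layer, apply \eqref{eq:gate} to every neuron of $G$ and every $i$, and pass on $b$ by (F2). Then $\mathbf 1_{a=i}G(w)$ is a linear function of this layer, and so is
$$t_{aj}G(w)=\sum_it_{ij}\mathbf 1_{a=i}G(w)$$
for every $j$. In the second layer, use \eqref{eq:gate} in the same way to obtain $\mathbf 1_{b=j}G'(t_{aj}G(w))$. Summing over $j$ and using the homogeneity of $G'$ gives the result.
\end{proof}

The indices $a_\eta,b_\eta$ are wrong near cell boundaries, and no layer is available to repair this. We therefore use local sine modes, for which the resulting errors cancel in pairs.

\begin{lemma}\label{lem:mode}
Let $L\ge3$, $\omega\in(\NN^+)^d$ and $X=|\omega|R^{d/2}$. Given real numbers $T_c$, define
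\begin{equation}\label{eq:mode}
F(x)=T_c\prod_{l=1}^d\sin(\pi\omega_lz_l)\qquad\text{for $x$ in cell }c.
\end{equation}
There is a constant $C_0\ge1$ such that, for all $q_1,\dots,q_L\in\NN^+$, some network $\widetilde F$ of depth $L$ has widths at most $C_0Xq_\ell$ for $\ell\le3$ and $C_0q_\ell$ for $\ell>3$, and satisfies
$$\|F-\widetilde F\|_{L^p(\BB^d)}\lesssim(q_1\cdots q_L)^{-(D+1)}\|T\|_{R,p}.$$
\end{lemma}

\begin{proof}
We may assume $T\neq0$. By treating positive and negative parts separately, we may also assume $T\ge0$. For $\epsilon\in\{\pm1\}^d$ put $y_\epsilon=\frac12\sum_l\epsilon_l\omega_lz_l$. Then
$$\prod_{l=1}^d\sin(\pi\omega_lz_l)=2^{-d}\sum_\epsilon\epsilon_1\cdots\epsilon_d\cos(2\pi y_\epsilon-d\pi/2).$$

Take $v_1$, $G_\ell$ and $\varphi$ from Lemma \ref{lem:cosine} with $\vartheta=-d\pi/2$. Apply Lemma \ref{lem:table} to $G_2,G_3$ and $\mathcal W=v_1(\RR)$. Here $t_{ab}=T_c^{1/k^{L-2}}$ if $(a,b)$ encodes the cell $c$, and $t_{ab}=0$ otherwise. Append $G_4,\dots,G_L$ and the output vector $\xi$. By homogeneity, these $L-1$ hidden layers compute a continuous function $\Phi$, independent of $\eta$, such that
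$$\Phi(v_1(y),a,b)=T_c\,\varphi(y)\qquad\text{whenever $(a,b)$ encodes }c.$$
Define
$$F_\eta(x)=2^{-d}\sum_\epsilon\epsilon_1\cdots\epsilon_d\,\Phi\big(v_1(y_\epsilon),a_\eta(x),b_\eta(x)\big).$$
Each $y_\epsilon$ ranges over an interval of length $\mathcal O(|\omega|R)$. So the first layer needs $\mathcal O(|\omega|Rq_1)$ neurons, which is $\mathcal O(Xq_1)$ because $d\ge2$. The other widths are as stated.

Outside $Z_\eta$ we have $|F-F_\eta|\lesssim|T_c|(q_1\cdots q_L)^{-(D+1)}$ on cell $c$. For $x\in Z_\eta$, choose $l$ such that $z_l$ is within $\eta$ of an integer, and pair the terms that differ only in $\epsilon_l$. The two terms of a pair have opposite signs and the same arguments $a_\eta,b_\eta$. Their values of $y_\epsilon$ differ by $\omega_lz_l$, which is within $\omega_l\eta$ of an integer. Since $v_1$ is continuous and $1$-periodic, and $\Phi$ is uniformly continuous on $v_1(\RR)\times[0,M]^2$, it follows that $\sup_{Z_\eta}|F_\eta|\to0$ as $\eta\to0$. The same holds for $F$. Take $\widetilde F=F_\eta$ with $\eta$ small.
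\end{proof}

The factor $\log N$ in \eqref{eq:main} comes from the finest scales. There we compute a short list of local shapes once and store, for each cell, only the number of its shape. This is the caching idea that Yarotsky \cite{yarotsky2017} used for univariate Lipschitz functions.

\begin{lemma}\label{lem:cache}
Let $L\ge4$. There is $\delta=\delta(r,d)>0$ such that the following holds for all large integers $m$. If
$$\|g\|_{W^{r,p}(\RR^d)}\le1\qquad\text{and}\qquad\|g\|_{L^p(\RR^d)}\le m^{-2r/d+\delta},$$
then some network of depth $L$ and width $\mathcal O(m)$ approximates $g$ in $L^p(\BB^d)$ with error $\mathcal O((m^2\log m)^{-r/d})$.
\end{lemma}

\begin{proof}
Let $U=[0,1]^d$ and $\varepsilon=(\log m)^{-r/d}$. Let $d_r$ be the dimension of the space of polynomials of degree less than $r$, and put $\delta=1/(8d_r)$.

\emph{Step 1: the list of shapes.} Consider the set
$$\mathcal H=\{h:\ |h|_{W^{r,p}(U)}+m^{-\delta}\|h\|_{L^p(U)}\le1\}.$$
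By the Bramble--Hilbert lemma \cite{dupont1980}, each $h\in\mathcal H$ is the sum of a polynomial of degree less than $r$ with norm $\mathcal O(m^\delta)$ and a function with $W^{r,p}(U)$ norm $\mathcal O(1)$. The polynomial parts have an $\varepsilon$-net with $(Cm^\delta/\varepsilon)^{d_r}\le m^{1/4}$ elements.

The unit ball of $W^{r,p}(U)$ can be covered by $2^\nu$ balls of radius $\mathcal O(\nu^{-r/d})$ in $L^p(U)$ \cite{birman1967,edmunds1996}. Hence the remaining parts have an $\mathcal O(\varepsilon)$-net with at most $m^{1/4}$ elements. By Jackson's theorem, these elements can be taken to be polynomials of degree at most $\log m$. Altogether, $\mathcal H$ has an $\mathcal O(\varepsilon)$-net $\mathcal P$ in $L^p(U)$ consisting of at most $m^{1/2}$ polynomials, each of degree at most $\log m$ and norm $\mathcal O(m^\delta)$.

Let $A=A(d,k,1)$ be as in Lemma \ref{lem:smoothupper}. The Markov and Nikolskii inequalities give $\|\chi P\|_{C^A}\lesssim m^\delta(\log m)^C$ for $P\in\mathcal P$. That lemma, at depth one, therefore approximates $\chi P$ uniformly on $U$ by $\lceil m^{1/4}\rceil$ neurons, with error at most $Cm^{\delta-1/2}(\log m)^C\le\varepsilon$.

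\emph{Step 2: assigning shapes to cells.} Take $R=\lceil m^{2/d}\rceil$, so that $R,M\lesssim m$. By \eqref{eq:pou}, it suffices to fix the shift $s$ and to approximate, with error $\mathcal O(\varepsilon)$, the function that equals $\chi(u)g_c(u)$ on cell $c$, where
$$g_c(u)=R^rg\big((c+s+u)/R\big).$$
Let $t_c$ be the smallest of the numbers $1,2,4,\dots$ with $g_c/t_c\in\mathcal H$. Scaling and summation over the disjoint cells give $\|t\|_{R,p}\lesssim1$. In particular $t_c\lesssim m^2$, and $t_c\lesssim1$ if $p=\infty$. Choose $P_c\in\mathcal P$ with $\|g_c-t_cP_c\|_{L^p(U)}\lesssim t_c\varepsilon$.

Define $v(x)\in U$ by $v_l=\operatorname{dist}(z_l,2\ZZ)$. Then $v_l$ equals $u_l$ or $1-u_l$, according to the parity of $c_l$. So on cell $c$ we can write
$$t_c\chi(u)P_c(u)=\phi_{i(c)}(v),\qquad 1\le i(c)\le I\lesssim m^{1/2}\log m,$$
where $\phi_1,\dots,\phi_I$ are the reflected functions $t\chi P$ that occur. Each $\phi_i$ is supported in $[1/8,7/8]^d$. By Step 1, it has a one-layer approximant $\widetilde\phi_i$ with uniform error at most $t\varepsilon$ on $U$.

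\emph{Step 3: the network.} Layer 1 computes $a_\eta$, $b_\eta$ and the rounded function $v_\eta\in U$ from (F3). Layers 2 and 3 compute a function $S(x)$ that equals $i(c)$ outside $Z_\eta$. For this we use Lemma \ref{lem:table} with $w=1$, $G=G'=\sigma_k$ and table entries $i(c)^{1/k}$. In parallel, layer 2 computes all the numbers $\widetilde\phi_i(v_\eta)$, and layer 3 passes them on.

Let $\Gamma>0$ bound all $|\widetilde\phi_i|$ on $U$. By (F3), $\mathcal O(1)$ neurons give a $1$-Lipschitz function $\gamma$ that is supported in $[-5\Gamma,5\Gamma]$ and satisfies $\gamma(t)=t$ on $[-\Gamma,\Gamma]$. Layer 4 computes
\begin{equation}\label{eq:select}
\sum_{i=1}^I\Big[\gamma\big(\widetilde\phi_i(v_\eta)+13\Gamma(S-i)\big)-\gamma\big(13\Gamma(S-i)\big)\Big],
\end{equation}
and any later layers pass this number on. All widths are $\mathcal O(m)$.

Only an index with $|S-i|<1/2$ can contribute to \eqref{eq:select}. Outside $Z_\eta$ the output is therefore $\widetilde\phi_{i(c)}(v)$, and the $L^p$ error there is $\lesssim\varepsilon\|t\|_{R,p}\lesssim\varepsilon$. On $Z_\eta$, with $\eta<1/16$, the target and all $\phi_i(v_\eta)$ vanish. Thus the error there is at most $\max_i|\widetilde\phi_i(v_\eta)|\le\varepsilon\max_ct_c$. This is $\mathcal O(\varepsilon)$ if $p=\infty$. If $p<\infty$, its contribution to the norm tends to zero with $\eta$.
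\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:sobolev}
Let $k\ge1$, $d\ge2$, $L\ge4$, $r>0$ and $1\le p\le\infty$. For all $2\le n\le N\le n^2$,
$$\sup_{\|f\|_{W^{r,p}(\BB^d)}\le1}\EE_{n,N}(f)_p\ \asymp\ (N\log N)^{-r/d}+\Big(n^{\lceil L/2\rceil}(N/n)^{\lfloor L/2\rfloor}\Big)^{-(k^L+1)}.$$
For $L=3$ the lower bound holds as stated, and the upper bound holds with an additional factor $C_\epsilon N^\epsilon$ for every $\epsilon>0$.
\end{theorem}

\begin{proof}
For the upper bound we may assume that $N$ is large.

\emph{Step 1: decomposition.} Extend $f$ to $\RR^d$ with $\|f\|_{W^{r,p}(\RR^d)}\lesssim1$. Let $\Psi$ be a Schwartz function whose Fourier transform has compact support and equals $1$ near the origin. Put $S_jf=f*2^{jd}\Psi(2^j\cdot)$, $f_0=S_0f$ and $f_j=S_jf-S_{j-1}f$. The inequalities of Jackson, Young and Bernstein (see \cite{triebel1983}) give, on $\RR^d$,
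\begin{equation}\label{eq:LP}
\|f-S_jf\|_p\lesssim2^{-jr},\qquad\|f-S_jf\|_{W^{r,p}}\lesssim1,\qquad\|\partial^\alpha f_j\|_p\le C_\alpha2^{j(|\alpha|-r)}.
\end{equation}
Fix $\tau\in(0,1)$ with $2\tau r/d\le\delta$, where $\delta$ is from Lemma \ref{lem:cache}. Let $J$ be the largest integer with $2^J\le N^{(1-\tau)/d}$. Then $f=\sum_{j\le J}f_j+g$ with $g=f-S_Jf$.

For $j\le J$ take $R=2^j$. For each shift $s$ and cell $c$, expand $u\mapsto\chi(u)f_j((c+s+u)/R)$ in a sine series on $[0,1]^d$. Since $\sin(\pi\omega_lu_l)=\pm\sin(\pi\omega_lz_l)$ with a sign depending only on $\omega$ and $c$, \eqref{eq:pou} gives
$$f_j=\sum_s\sum_{\omega\in(\NN^+)^d}F_{j,s,\omega}\qquad\text{on }\BB^d,$$
with each $F_{j,s,\omega}$ of the form \eqref{eq:mode}. Integration by parts in the sine coefficients produces no boundary terms. Together with \eqref{eq:LP}, it shows that the coefficient families satisfy, for every $A$,
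\begin{equation}\label{eq:coeff}
\|T^{j,s,\omega}\|_{2^j,p}\le C_A|\omega|^{-A}2^{-jr}.
\end{equation}
Discard the modes with $|\omega|>N^{\tau/(4d+8)}$. For large $A$, their total norm is $\lesssim N^{-L(D+1)}\le\Pi^{-(D+1)}$.

\emph{Step 2: the remaining modes.} To the mode $(j,s,\omega)$ assign
$$\theta=c_0(j+1)^{-2}|\omega|^{-d-1},\qquad X=|\omega|2^{jd/2},\qquad Y=C_0X/\theta.$$
Here $C_0$ is from Lemma \ref{lem:mode}, and $c_0>0$ is so small that the numbers $\theta$ sum to at most $1/(2d+4L)$. We have $Y\lesssim(\log N)^2N^{1/2-\tau/4}$, so $Y\le\sqrt N$. Apply Lemma \ref{lem:mode} with
$$q_\ell=\lfloor w_\ell(Y)/Y\rfloor\quad(\ell\le3),\qquad q_\ell=\lfloor\theta w_\ell(Y)/C_0\rfloor\quad(\ell>3).$$
These integers are positive because $w_\ell(Y)\ge Y$, and the widths are at most $\theta w_\ell(Y)$. By Lemma \ref{lem:budget},
$$(q_1\cdots q_L)^{-1}\lesssim\theta^{-(L-3)}\max\Big\{\frac{Y^3}{\Pi},\ \frac{Y^4}{N^{(L+1)/2}}\Big\}.$$
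Use \eqref{eq:coeff} with $A$ large and sum over $s$ and $\omega$. The total error of these modes is
$$\lesssim\sum_{j\le J}(j+1)^C\left[2^{-jr}\Big(\frac{2^{3jd/2}}{\Pi}\Big)^{D+1}+2^{-jr}\Big(\frac{2^{2jd}}{N^{(L+1)/2}}\Big)^{D+1}\right].$$

Both terms in the bracket are geometric sequences in $j$, with ratios independent of $n$ and $N$. By \eqref{eq:Pibounds}, each is at most $\Pi^{-(D+1)}$ at $j=0$ and at most $N^{-r/d-(L-3)(D+1)/2}$ at $2^j=N^{1/d}$. If a ratio is less than $1$, the corresponding sum is bounded by a constant times its first term. Otherwise it is bounded by a power of $\log N$ times the value at $2^j=N^{1/d}$. Since $D+1\ge2$, the total error is
\begin{equation}\label{eq:coarse}
\lesssim\Pi^{-(D+1)}+(\log N)^CN^{-r/d-(L-3)}.
\end{equation}

\emph{Step 3: the remainder.} Let $L\ge4$ and $m=\lfloor c_1\sqrt N\rfloor$ with $c_1>0$ small. By \eqref{eq:LP} and the choice of $\tau$, a fixed multiple of $g$ satisfies the hypotheses of Lemma \ref{lem:cache}. So $g$ is approximated with error $\mathcal O((N\log N)^{-r/d})$ by a network of width at most $\sqrt N/(2d+4L)$. Since $w_\ell(\sqrt N)=\sqrt N$, Lemma \ref{lem:budget} shows that the sum of all our networks lies in $\Sigma_L^k(n,N)$. With \eqref{eq:coarse}, this proves the upper bound.

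For $L=3$ we discard $g$, at a cost of $\mathcal O(N^{-(1-\tau)r/d})$, and take $\tau$ small in terms of $\epsilon$.

\emph{Step 4: the lower bound.} The term $\Pi^{-(D+1)}$ follows from Theorem \ref{thm:smooth} applied to a multiple of $x_1^{D+1}$. For the other term we count sign patterns, in the manner of \cite{achour2022,siegel2023}.

Once the positions of the at most $N$ nonzero parameters are fixed, the networks have VC dimension at most $V=\lceil CN\log N\rceil$ \cite{bartlett1998,bartlett2019}. There are at most $e^{CV}$ choices of positions. By Sauer's lemma, $\Sigma_L^k(n,N)$ has at most $e^{CV}(e\nu/V)^V$ sign patterns on any $\nu\ge V$ points.

Let $\psi$ be smooth, supported in $(0,1)^d$ and equal to $1$ on $U'=[1/4,3/4]^d$. For large $R$, the ball $\BB^d$ contains $\nu\asymp R^d$ cubes $(c+[0,1]^d)/R$. For a small constant $c_2>0$, all the functions
$$f_\epsilon(x)=c_2R^{-r}\sum_c\epsilon_c\,\psi(Rx-c),\qquad\epsilon\in\{\pm1\}^\nu,$$
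lie in the unit ball of $W^{r,p}(\BB^d)$. Suppose that each $f_\epsilon$ has an approximant $g_\epsilon\in\Sigma_L^k(n,N)$ with $L^1$ error at most $c_2R^{-r}\nu(2R)^{-d}/8$.

For $u$ uniform in $U'$, the expected number of cells $c$ with $\epsilon_cg_\epsilon((c+u)/R)\le0$ is then at most $\nu/8$. So this number is at most $\nu/4$ with probability at least $1/2$. Consequently, a single $u$ has this property for at least half of all $\epsilon$. A Hamming ball of radius $\nu/4$ contains at most $2^\nu e^{-\nu/8}$ sign vectors, and hence
$$\tfrac12e^{\nu/8}\le e^{CV}(e\nu/V)^V.$$
This forces $\nu\lesssim V$. Taking $R^d$ to be a large multiple of $N\log N$ gives a contradiction. Thus the worst-case error is $\gtrsim(N\log N)^{-r/d}$ in $L^1$, and therefore in $L^p$.
\end{proof}

Comparing the two terms tells us how deep a network has to be.

\begin{corollary}\label{cor:depth}
Let $k\ge1$, $d\ge2$ and $L\ge4$, and consider the worst-case $L^p$ error on the unit ball of $W^{r,p}(\BB^d)$.
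\begin{itemize}
\item[(a)] Fully connected networks of width $n$ attain the optimal rate $(n^2\log n)^{-r/d}$ if and only if $r<dL(k^L+1)/2$. For ReLU networks the condition is $L>r/d$.
\item[(b)] Networks with $N$ nonzero parameters attain the optimal rate $(N\log N)^{-r/d}$ if and only if $r<d\lceil L/2\rceil(k^L+1)$.
\end{itemize}
\end{corollary}

\section{The Limit of Adaptivity to Variation Spaces}\label{sec:variation}
\begin{definition}[Variation space]
For $K\in\NN^+$, the unit ball of $\mathcal K_1(\mathbb P_K^d)$ is the closed convex hull in $L^2(\BB^d)$ of the functions $\pm\sigma_K(\omega\cdot x+b)$ with $|\omega|=1$ and $|b|\le1$.
\end{definition}

Put $\beta_K=\frac12+\frac{2K+1}{2d}$. Siegel and Xu \cite{siegelxu2024} proved that shallow ReLU$^K$ networks with $n$ neurons approximate this ball in $L^2$ with error $\mathcal O(n^{-\beta_K})$. In \cite{hemaoxu2023} the rate was transferred to ReLU$^k$ networks of depth $L$ for $K\in\{k,\dots,k^L\}$. With fully connected layers, adaptivity extends up to $K$ of about $dL(k^L+1)$ and stops there.

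\begin{theorem}\label{thm:variation}
Let $k\ge1$, $d\ge2$ and $L\ge4$. Let $e_n$ be the supremum of $\EE_{n,n^2}(f)_2$ over the unit ball of $\mathcal K_1(\mathbb P_K^d)$. Then
\begin{equation}\label{eq:var}
e_n\lesssim(n^2\log n)^{-K/d}+n^{-L(k^L+1)},
\end{equation}
with a constant depending also on $K$. If $K\le k^L$ or $K\ge(d+1)/2$, then
$$e_n=\mathcal O(n^{-\beta_K})\qquad\text{if and only if}\qquad\beta_K\le L(k^L+1).$$
\end{theorem}

\begin{proof}
The generating functions are bounded in $W^{K,\infty}(\BB^d)$, and this bound passes to their closed convex hull. Theorem \ref{thm:sobolev} with $r=K$ gives \eqref{eq:var}.

Suppose that $\beta_K\le L(D+1)$. If $K\ge(d+1)/2$, then $2K/d\ge\beta_K$, and \eqref{eq:var} gives the rate. If $K\le D$, then $\sigma_K$ is a locally uniform limit of multiples of differences of $\sigma_D$ of order $D-K$. As $\sigma_D$ is the $L$-fold composition of $\sigma_k$, the rate follows from the theorem of Siegel and Xu.

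Suppose now that $\beta_K>L(D+1)$. Then $K>D$. On $\BB^d$, the generator $\sigma_K(x_1+1)$ is a polynomial of degree $K$, so Theorem \ref{thm:smooth} gives $e_n\gtrsim n^{-L(D+1)}$.
\end{proof}

\begin{remark}
If $K>(d+1)/2$ and $\beta_K<L(k^L+1)$, then \eqref{eq:var} is smaller than the shallow rate $n^{-\beta_K}$ by a power of $n$. This gain is measured in the width and uses about $n^2$ parameters.
\end{remark}

\section{Conclusions}\label{sec:conclusions}
At a fixed depth, the error of ReLU$^k$ networks on Sobolev spaces is governed by two quantities. One is the information $N\log N$ that the parameters can hold. The other is the number $\Pi$ of polynomial pieces, of degree $k^L$, that the network can create along a line. Theorem \ref{thm:sobolev} shows that a single construction attains both limits up to constants, for dense and sparse architectures alike.

Some cases remain open. Theorem \ref{thm:sobolev} does not treat $d=1$ or $L\le2$, and for $L=3$ it determines the exponent but not the logarithmic factor. Theorem \ref{thm:smooth} has none of these restrictions. The criterion in Theorem \ref{thm:variation} leaves out the indices $k^L<K<(d+1)/2$. Finally, our constants depend on $L$ and we do not estimate the sizes of the weights, so the results do not cover depth that grows with the width, or weights of limited precision.

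\end{document}
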